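# Exponential Worst-Case Complexity of the Spectral Stochastic Gradient Method with Additional Sampling for Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LSNM-BB method of Krklec Jerinkić, Ruggiero and Trombini minimizes an average of $N$ smooth functions. It enlarges its mini-batch only when an independently sampled term rejects the trial point. Published complexity bounds for methods of this kind contain a constant, assumed finite, that bounds the objective at the end of the stochastic phase. We show that this constant can hide exponential behaviour.

With the hyperparameters of the original experiments, the method can need $\exp(\Omega(N^2/\log^4N))$ iterations to reach inverse-polynomial accuracy on a convex problem with Lipschitz constants $O(N)$. Short steps do not remove the difficulty. For non-convex terms, geometric sample growth, bounded cycle length and a sufficiently small decrease constant in the test, the worst case is $N^{\Theta(\log N)}$, whereas a variant without the test is polynomial. For a one-term test, we prove an upper bound that needs only smooth non-negative terms and matches both results up to logarithmic factors in the exponent.

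**Keywords:** additional sampling, Barzilai-Borwein rules, finite sum minimization, worst-case complexity, lower bounds

## 1 Introduction

We study the number of iterations needed to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N F_i(x), \tag{1}$$

where each $F_i\ge0$ has an $L$-Lipschitz gradient. Our measure is $T_\varepsilon=\min\{k:\|\nabla f(x_k)\|\le\varepsilon\}$.

The **LSNM-BB** method [1] performs cycles of Barzilai-Borwein (BB) steps [2] on a mini-batch and tests each trial point on an additional sample. If the test fails, the point is discarded and the mini-batch grows. Additional sampling appears in a second-order method [3], and it also controls the sample size in trust-region and constrained methods [4, 5, 6].

The analysis in [1, 5, 6] starts from a random iteration $\tilde k$ after which $f$ decreases, up to a summable error. The earlier iterations are handled by *assuming* that $\mathbb E|f(x_{\tilde k})|\le C$. With this and a heterogeneity assumption, Corollary 3 of [1] gives a bound of the form $N^2+O(\log(M/\varepsilon))$ for strongly convex $f$ and a one-term test. Theorem 3.5 and Remark 1 of [6] give a non-convex counterpart of the form $N^2+O(C\varepsilon^{-2})$ for a projected method. Neither $M$ nor $C$ is bounded in terms of the data, and we know of no published lower bound for these methods.

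We prove an upper bound without either assumption and construct problems that nearly attain it. Table 1 summarizes the results.

| Regime | Sample growth | Upper bound (Theorem 1) | Lower bound | Conditions for the lower bound |
|---|---|---|---|---|
| $L=O(N)$, cycle length $O(\log N)$ | unit | $N^2\log^2N$ | $N^2/\log^4N$ | $\eta\le\beta/16$ (Theorem 2) |
| same | geometric | $N\log^2N$ | $N/\log^4N$ | same |
| $L$ and cycle length bounded | geometric | $\log^2N$ | $\log^2N$ | $c_{min}\le\gamma_{min}/8$ (Theorem 3) |
| same | unit | $N\log N$ | $N^{1/3}$ | same |
| same | unit | $N\log N$ | $N$ | projected BB rule, $\gamma_{max}\ge10^4\gamma_{min}$, constant cycle length $\ge2$ (Theorem 4) |

*Table 1: Order of $\log T_\varepsilon$ in the worst case, with probability at least $3/4$, for $\varepsilon=N^{-6}$ and $F_i(x_0)=O(N^2)$. The hyperparameters are defined in Section 2. The first four lower bounds hold for every step length rule, and the first two use convex terms.*

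For $\mu$-strongly convex problems, we also show that the term $N^2$ can multiply $1/\mu$, up to logarithms. A three-term example shows that $\mathbb Ef(x_{\tilde k})$ can be infinite. These facts do not contradict the bounds of [1], but they limit what the constants in those bounds can be.

The closest lower bound known to us is due to Yang, Li, Fatkhullin and He [7]. They show that SGD with untuned step lengths can be exponentially slow in $L$. We borrow their plan of first raising the objective and then placing the iterate on a long shallow slope. Their method has no line-search and no acceptance test. Here both safeguards are present, and in Section 5 every step length is below $1/L$.

Two other works concern the convex case. The convex guarantees for stochastic Armijo search in [8] use an Armijo constant of at least $1/2$, whereas Section 4 exploits the small constant used in [1]. Unbounded trajectories of mini-batch SGD with Polyak-type steps are constructed in [9] for selected sequences of batches, whereas our batches are random.

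Section 2 recalls the method, and Section 3 contains the upper bound. Sections 4 and 5 give the lower bounds for convex problems and for short steps. Open questions are collected in Section 6.

**Notation.** We write $t_+=\max\{t,0\}$, and $f_{\mathcal N_k}$ is the average of the $F_i$ over $\mathcal N_k$. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, may depend on the hyperparameters but not on $N$, $\varepsilon$ or $\mu$. Symbols introduced in a proof are local to it.

## 2 The LSNM-BB method and the class of problems

The hyperparameters are $\eta,\beta\in(0,1)$, $c_{min},C_{max}>0$, $0<\gamma_{min}<\gamma_{max}$, and numbers $\zeta_k\ge0$ with $\sum_k\zeta_k\le\bar\zeta$. They do not depend on $N$.

Let $b_0<b_1<\dots<b_J=N$, with $J\ge1$, be the successive sample sizes. After $j$ rejections the method is at *level* $j$. A *cycle* at level $j<J$ draws a uniformly random subset $\mathcal N_k$ of size $b_j$ and repeats the following iteration $m(b_j)$ times.

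1. Set $g_k=\nabla f_{\mathcal N_k}(x_k)$ and choose $\gamma_k\in[\gamma_{min},\gamma_{max}]$.
2. Set $\bar x_k=x_k-\alpha_kg_k$, where $\alpha_k$ is the first of $\gamma_k,\beta\gamma_k,\beta^2\gamma_k,\dots$ for which
$$f_{\mathcal N_k}(\bar x_k)\le f_{\mathcal N_k}(x_k)-\eta\alpha_k\|g_k\|^2+\zeta_k. \tag{2}$$
3. Draw an index $i$ uniformly and independently, and test whether
$$F_i(\bar x_k)\le F_i(x_k)-c_{min}\|\nabla F_i(x_k)\|^2+C_{max}\zeta_k. \tag{3}$$
If so, set $x_{k+1}=\bar x_k$. Otherwise set $x_{k+1}=x_k$, end the cycle and go to level $j+1$.

At level $J$ the full sample is used and every trial point is accepted. The additional sample has one element, as in the finite sum experiments of [1]. Theorem 2 also allows larger ones.

In [1], $\gamma_k$ is obtained by thresholding $1/\|g_k\|$ at the start of a new cycle, and a BB-like quotient afterwards. Unless stated otherwise, we allow any rule depending on the past and on the current mini-batch.

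Put $\bar m=\max_jm(b_j)$ and $S=\sum_{j<J}b_j$. Two growth rules from [1] are of special interest, both with $b_0$ fixed:

- *unit growth*, $b_{j+1}=b_j+1$, for which $J\asymp N$ and $S\asymp N^2$;
- *geometric growth*, $b_{j+1}=\min\{\lceil\theta b_j\rceil,N\}$ with fixed $\theta>1$, for which $J\asymp\log N$ and $S\asymp N$.

**Assumption 1.** *Each $F_i$ is non-negative, has an $L$-Lipschitz gradient, and satisfies $F_i(x_0)\le\Delta$, where $\Delta>0$.*

Adding constants to the terms does not affect the method, so this is Assumption 1 of [1] with its constants made explicit. It implies the standard inequality $\|\nabla F_i\|^2\le2LF_i$.

## 3 Complexity analysis of LSNM-BB: the upper bound

An index *fails* at iteration $k$ if it violates (3), whether or not it is drawn. Let $p_k$ be the fraction of failing indices, and let $\Pi_j$ be the sum of $p_k$ over level $j<J$. The number $p_k$ is the conditional probability of a rejection, and each level contains at most one rejection. Hence

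$$\mathbb E\,\Pi_j\le1. \tag{4}$$

With $\bar C=\max\{1,C_{max}\}$, define

$$\Phi_{i,k}=F_i(x_k)+\bar C\sum_{l\ge k}\zeta_l,\qquad U_0=\sqrt{\Delta+\bar C\bar\zeta},\qquad U_k=\max\Big\{U_0,\max_{i,\;l\le k}\sqrt{\Phi_{i,l}}\Big\}.$$

Before the full sample is reached, $\Phi_{i,k}$ can increase only when $i$ fails. Let $U_*$ be the supremum of $U_k$ up to and including the first full-sample iteration, or over all $k$ if there is none. Finally, put

$$R=(1+L\gamma_{max})^{\bar m},\qquad A=1+\gamma_{max}\Big(\frac1{c_{min}}+\sqrt{\frac L{c_{min}}}\Big)+\frac1{\sqrt{Lc_{min}}},$$

$$\lambda=\log(5ARN),\qquad \mathcal E=5\min\{S\lambda,\;JA(\lambda+2R)\}.$$

The next lemma rests on one observation. A term with a very large gradient fails the test for a typical mini-batch, so it cannot drive many steps before a rejection occurs.

**Lemma 1.** *Under Assumption 1, $\mathbb E\log(U_*/U_0)\le\mathcal E$.*

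*Proof.* **One cycle.** Consider a cycle starting at $x_k$, and write $U=U_k$. Let $a_i=\|\nabla F_i(x_k)\|/\sqrt{2L}\le U$, and let $\bar a$ be the mean of the $a_i$ over the mini-batch. Then $\|g_k\|\le\sqrt{2L}\,\bar a$.

Within the cycle, each iteration multiplies the mini-batch gradient norm by at most $1+L\gamma_{max}$. A step $s$ increases $\sqrt{\Phi_{i,k}}$ by at most $\sqrt{L/2}\,\|s\|$. Summing a geometric series, the value $U'$ at the end of the cycle satisfies

$$U'\le U+R\bar a\chi, \tag{5}$$

where $\chi=1$ if some index fails during the cycle and $\chi=0$ otherwise.

If $i$ does not fail at the first iteration, whose trial step is $s$, then

$$c_{min}\|\nabla F_i(x_k)\|^2\le\|\nabla F_i(x_k)\|\|s\|+\tfrac L2\|s\|^2+U_0^2.$$

Young's inequality gives $\|\nabla F_i(x_k)\|^2\le(c_{min}^{-2}+L/c_{min})\|s\|^2+2U_0^2/c_{min}$. Since $\|s\|\le\gamma_{max}\sqrt{2L}\,\bar a$, we obtain

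$$a_i\le A\max\{\bar a,U_0\}. \tag{6}$$

**Blocks of cycles.** Fix a level $j$ and a number $0<\delta\le1/2$. Group the cycles of this level into consecutive *blocks*. A block ends with the first cycle in which a rejection occurs or the sum of $p_k$ over the block reaches $\delta$. The last block may be infinite.

By (4), the expected number of blocks is at most $1+1/\delta$. Each block has at most $\delta N+1\le N$ cycles with $\chi=1$.

Let $u$ be the value of $U_k$ at the start of a block. At the start of any of its cycles, fewer than $\delta N$ indices have failed in the block. All other indices have $a_i\le u$.

**Large terms.** Condition on the past at the start of the cycle. Let $\nu$ be the maximum of $u$ and the smallest median of $\bar a$. Call $i$ *large* if $a_i>A\nu$. Let $h$ and $\hat h$ be the fractions of large indices in the full sample and in the mini-batch, so that $\hat h$ has conditional mean $h$.

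With probability at least $1/2$ we have $\bar a\le\nu$, and then every large index fails, by (6). The cycle therefore ends in a rejection with probability at least $h/2$. Summing over the cycles of level $j$ gives

$$\mathbb E\sum\hat h=\mathbb E\sum h\le2. \tag{7}$$

Since $\bar a\le A\nu+\hat hU$, inequality (5) yields

$$U'\le(1+R\hat h)U+AR\nu\chi. \tag{8}$$

**First choice: $\delta=1/(2b_j)$.** With probability at least $1/2$, the mini-batch avoids all indices that failed earlier in the block. Thus $\nu=u$. Iterating (8), a block multiplies $U$ by at most $(1+ARN)\prod(1+R\hat h)$.

Because $b_j\hat h$ is an integer, $\log(1+R\hat h)\le b_j\hat h\lambda$. By (7), the expected increase of $\log U$ at level $j$ is at most

$$(1+2b_j)\lambda+2b_j\lambda\le5b_j\lambda.$$

**Second choice: $\delta=1/(4A)$.** The conditional mean of $\bar a$ is at most $u+\delta A\nu+hU$. Markov's inequality gives $\nu\le2u+\nu/2+2hU$, that is, $\nu\le4u+4hU$.

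By (8), a block multiplies $U$ by at most $(1+4ARN)\prod(1+R\hat h+4ARh)$. By (7), the expected increase of $\log U$ at level $j$ is at most

$$(1+4A)(\lambda+2R)\le5A(\lambda+2R).$$

Summing either estimate over $j<J$ proves the claim. □

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\underline c=\min\{c_{min},\eta\gamma_{min},2\eta\beta(1-\eta)/L\}$. Then, with probability at least $3/4$,*

$$T_\varepsilon\le8NJ+\frac{9J(\Delta+\bar C\bar\zeta)\,e^{16\mathcal E}}{\underline c\,\varepsilon^2}\qquad\text{for all }\varepsilon>0.$$

*Proof.* Let $\bar\Phi_k=\frac1N\sum_i\Phi_{i,k}\ge0$ and $\Pi=\sum_j\Pi_j$.

If $p_k=0$, the step is accepted. Averaging (3), as in Lemma 2 of [1], gives $\bar\Phi_{k+1}\le\bar\Phi_k-\underline c\|\nabla f(x_k)\|^2$. The same inequality holds at level $J$, by (2) and the usual bound $\alpha_k\ge\min\{\gamma_{min},2\beta(1-\eta)/L\}$.

Every other iteration has $p_k\ge1/N$ and increases $\bar\Phi_k$ by at most $p_kU_*^2$. Therefore

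$$T_\varepsilon\le N\Pi+\frac{(1+\Pi)U_*^2}{\underline c\,\varepsilon^2}.$$

By (4), Lemma 1 and Markov's inequality, each of the events $\Pi>8J$ and $U_*>U_0e^{8\mathcal E}$ has probability at most $1/8$. □

For the orders in Table 1 we may assume $L\ge1$. If $L\le N^{O(1)}$ and $\bar m=O(\log N)$, then $\mathcal E=O(S\log^2N)$. If $L$ and $\bar m$ are bounded, then $\mathcal E=O(J\log N)$.

## 4 Lower bounds for the convex and strongly convex cases

In this section, (3) may be applied to the average of $D\le\sqrt N$ terms drawn uniformly with replacement. Define

$$S'=\sum_{j:\;b_j\le\beta N/100}b_j,\qquad \Xi=\frac{S'}{\bar mD\log^3N}.$$

For unit and geometric growth, $S'\asymp S$.

**Theorem 2.** *Suppose that $\eta\le\beta/16$, $\bar m\le N$, $\Xi\ge\log^2N$, and $N$ is sufficiently large. The following statements hold for every step length rule.*

*(a) For $0<\varepsilon\le N^{-6}$, there is a problem on which $T_\varepsilon\ge e^{c\Xi}/\varepsilon$ with probability at least $3/4$.*

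*(b) For $0<\mu\le N^{-6}$, there is a problem with $\mu$-strongly convex $f$ on which, with probability at least $3/4$, $\|x_k-x_*\|\ge1/2$ for all $k\le c\,\Xi/(\bar m\mu)$.*

*In both problems, $d=O(\log N)$, the terms are convex with a common minimizer $x_*$, and $\|x_0-x_*\|=1$. Assumption 1 holds with $L,\Delta=O(N)$, and $\nabla f$ is $O(1)$-Lipschitz.*

*Proof.* **Construction.** Let

$$\vartheta=\frac\beta{16},\quad K=\Big\lceil\frac{4\log_2N}{\vartheta}\Big\rceil,\quad L=\frac{4N}{\gamma_{min}},\quad n=N^4,\quad \delta=\frac1{4L\gamma_{max}nK}.$$

In $\mathbb R^K$, let $e_i$ be the coordinate vectors and $\mathbf 1$ the vector of ones. Put $v_i=e_i-(1+\delta)\mathbf 1/K$. The Gram matrix of the $v_i$ is $I-(1-\delta^2)\mathbf 1\mathbf 1^T/K$, which has norm one. Define

$$F_i(x)=\tfrac L2(v_i^Tx)_+^2\quad(i\le K),\qquad F_i=0\quad(i>K+1).$$

In case (a), take $F_{K+1}=\rho(\sqrt{1+\|x\|^2}-1)$ with $\rho=5N\varepsilon$. In case (b), take $F_{K+1}=\rho\|x\|^2/2$ with $\rho=N\mu$.

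Let $x_0$ be a unit vector orthogonal to $\mathbf 1$. The stated properties hold with $x_*=0$. Put $\sigma=\rho\gamma_{max}=O(N^{-5})$. For large $N$ we have $\sigma\ge64\rho/(L\beta^2)$.

**One step.** For a mini-batch of size $b$ at a point $x$, let $\mathcal I$ be its intersection with $\{1,\dots,K\}$. Put $r_i=(v_i^Tx)_+$ for $i\in\mathcal I$, and $w=\sum_{i\in\mathcal I}r_iv_i$. Then

$$w^Tx=\|r\|^2,\qquad(1-|\mathcal I|/K)\|r\|^2\le\|w\|^2\le\|r\|^2\le\|x\|^2.$$

The mini-batch gradient is $g=(Lw+\rho'x)/b$, where $0\le\rho'\le\rho$. With $\tau=\alpha L/b$ and $\omega=\alpha\rho'/b\le\sigma$, a trial point is $\bar x=(1-\omega)x-\tau w$. The coordinate $z=\mathbf 1^Tx/\sqrt K$ obeys

$$\bar z=(1-\omega)z+\tau\delta K^{-1/2}\textstyle\sum_i r_i. \tag{9}$$

In particular, $z_k\ge0$ for all $k$.

Call a mini-batch *regular* if $|\mathcal I|\le\vartheta K$. For a regular mini-batch,

$$\|\bar x\|^2\ge(1-2\sigma)\|x\|^2+\tau\big(\tfrac34\tau-2\big)\|r\|^2. \tag{10}$$

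We claim that the line-search then returns $\tau\ge4$ whenever $\|r\|^2\ge\sigma\|x\|^2$. Consider a trial value $\tau\in[4,4/\beta]$. For $i\in\mathcal I$, the Gram matrix gives $v_i^T\bar x\le\tau\sum_lr_l/K$. Hence

$$\sum_{i\in\mathcal I}(v_i^T\bar x)_+^2\le\tau^2\vartheta^2\|r\|^2\le\|r\|^2/16.$$

Also $\eta\tau\le1/4$ and $F_{K+1}(\bar x)\le\rho(1+\tau)^2\|x\|^2/2$. Consequently,

$$\begin{aligned}\frac bL\Big(f_{\mathcal N_k}(\bar x)-f_{\mathcal N_k}(x)+\eta\alpha\|g\|^2\Big)&\le-\frac{15}{32}\|r\|^2+\frac{\rho(1+\tau)^2}{2L}\|x\|^2+\frac14\Big(\|r\|^2+\frac{3\rho}L\|x\|^2\Big)\\&\le-\frac7{32}\|r\|^2+\frac{14\rho}{L\beta^2}\|x\|^2\le0.\end{aligned}$$

So (2) holds for this trial value. Backtracking starts from $\tau\ge\gamma_{min}L/N=4$ and cannot jump over $[4,4/\beta]$. This proves the claim.

We have $\tau(\frac34\tau-2)\ge-4/3$ for all $\tau$. Thus, for regular mini-batches, (10) gives

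$$\begin{aligned}\|\bar x\|^2&\ge(1-4\sigma)\|x\|^2&&\text{always},\\ \|\bar x\|^2&\ge(1-2\sigma)\|x\|^2+4\|r\|^2&&\text{if }\|r\|^2\ge\sigma\|x\|^2.\end{aligned} \tag{11}$$

**Growth.** Suppose that $k\le n$ and all mini-batches so far are regular. Since $\sigma n\to0$, (11) gives $\|x_l\|\le2\|x_k\|$ for $l\le k$. In particular, $\|x_k\|\ge1/2$. By (9),

$$z_k\le2nL\gamma_{max}\delta\|x_k\|=\|x_k\|/(2K).$$

Let $y$ be the projection of $x_k$ onto $\mathbf 1^\perp$, and let $t=\max_iy_i$. The numbers $t-y_i$ are non-negative with sum $Kt$, so $\|y\|^2\le\sum_i(t-y_i)^2\le K^2t^2$. Since $v_i^Tx_k=y_i-\delta z_k/\sqrt K$ and $\|y\|\ge\frac34\|x_k\|$, we obtain

$$\max_iv_i^Tx_k\ge\|x_k\|/(2K).$$

Call a cycle a *hit* if its mini-batch contains an index maximizing $v_i^Tx$ at its starting point $x$, and its first step is accepted. By (11), the first step of a hit multiplies $\|x\|^2$ by at least $(1-4\sigma)(1+K^{-2})$. By (9), it gives $\bar z\ge2\delta K^{-3/2}\|x\|$.

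Put $q=\bar mD(K+1)/N$ and $H=\lfloor S'/(32Nq)\rfloor$, so that $H/K^2\asymp\Xi$. If the $H$-th hit occurs within $n$ iterations, with all mini-batches regular, then just after its first step

$$z\ge\delta K^{-3/2}(1+K^{-2})^{(H-1)/2}\ge e^{c_0\Xi} \tag{12}$$

for a constant $c_0>0$. Here we used $\Xi\ge\log^2N$.

**Probability.** The test is passed whenever only zero terms are drawn. A cycle of size $b$ is therefore a hit with probability at least $b/(2N)$, and it ends in a rejection with probability at most $q$.

Stop when $H$ hits have occurred or the sample size exceeds $\beta N/100$. Let $W$ be the sum of the sample sizes at which rejections have occurred. In each cycle, the expected increase of $W$ is at most $2Nq$ times the probability of a hit. Hence $\mathbb EW\le2NqH\le S'/16$. Exceeding the size $\beta N/100$ forces $W=S'$, so it has probability at most $1/16$.

The expected number of cycles before stopping is at most $2NH\le N^3/16$. Thus more than $N^3$ cycles are needed with probability at most $1/16$.

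With $t=\lceil\vartheta K\rceil$, each of these mini-batches is irregular with probability at most

$$\binom Kt(\beta/100)^t\le(0.16\,e)^t\le N^{-4}.$$

Hence (12) is reached with probability at least $7/8-1/N$, and $\|x_k\|\ge1/2$ until then.

**The return.** In case (a), $\rho'z\le\rho$. By (9), $z$ decreases by at most $\gamma_{max}\rho$ per iteration, for any mini-batch. So $\|x_k\|\ge1/2$ for another $(e^{c_0\Xi}-1/2)/(5N\gamma_{max}\varepsilon)$ iterations. For $\|x\|\ge1/2$, convexity gives

$$\|\nabla f(x)\|\ge f(x)/\|x\|\ge(\sqrt5-2)\rho/N>\varepsilon.$$

This proves (a).

In case (b), $\omega_k\le\gamma_{max}\rho/|\mathcal N_k|$, and $\omega_k=0$ unless $K+1\in\mathcal N_k$. The first $T$ iterations lie in at most $T$ cycles, so $\mathbb E\sum_{k<T}\omega_k\le T\bar m\gamma_{max}\mu$.

Take $T=\lfloor c_0\Xi/(32\bar m\gamma_{max}\mu)\rfloor$. With probability at least $15/16$, this sum is at most $c_0\Xi/2$. Since $z_{k+1}\ge e^{-2\omega_k}z_k$, we then have $z_k\ge1$ from the time of (12) up to $T$. This proves (b). □

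**Remark 1.** The experiments of [1] use $\eta=10^{-4}$, $\beta=10^{-2}$, $D=1$, unit growth and $\bar m=O(\log N)$. Theorem 2 applies to these values, with $\Xi=\Omega(N^2/\log^4N)$. On problem (b), gradient descent halves the distance to $x_*$ in $O(1/\mu)$ iterations. **LSNM-BB** needs $\Omega(N^2/(\mu\log^5N))$.

**Remark 2.** Assumption 3 of [1], namely $\mathbb E|f(x_{\tilde k})|<\infty$, can fail when $f$ is a strongly convex quadratic. Let $N=3$, $L=5/\gamma_{min}$, and

$$F_1=\tfrac L2x_+^2,\qquad F_2=\tfrac L2(-x)_+^2,\qquad F_3=0.$$

Use the step rule of [1] with $\gamma_0=\gamma_{min}$, $\eta\le1/10$, sample sizes $1,2,3$ and $m(1)=1$. Choose $x_0\ge1$ with $c_{min}L^2x_0^2>C_{max}\bar\zeta$.

With probability $1/9$, an iteration uses the positive term and tests $F_3$. It then maps $x$ to $-4x$. Hence $\mathbb E|x_n|^2\ge(16/9)^n$.

After $n$ such iterations, two consecutive rejections occur with probability at least $1/81$: draw mini-batches of vanishing terms and test the positive term. Then $\tilde k=n+2$, so $\mathbb Ef(x_{\tilde k})\ge(16/9)^nf(x_0)/81$ for every $n$.

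## 5 Lower bounds for short steps

Theorem 2 relies on overshooting. We now fix $L>0$ with $L\gamma_{max}\le1-\eta$, so that (2) always holds with $\alpha_k=\gamma_k<1/L$. Constants in this section may depend on $L$, and $0<\varepsilon\le N^{-3}$.

We work with $x=(y,z)\in\mathbb R^2$. Each term is a function of $y$ plus a function of $z$. For fixed $\alpha\le\gamma_{max}$, the map $y\mapsto y-\alpha\,\partial_yf_{\mathcal N_k}(y)$ is non-decreasing. In particular,

$$y_k\ge t\ \text{ and }\ \partial_yf_{\mathcal N_k}(t)\le0\quad\Longrightarrow\quad y_{k+1}\ge t. \tag{13}$$

The variable $z$ only prevents early termination. Let $Z'=-2N\varepsilon$ for $z\le2\gamma_{max}N^4\varepsilon$. Beyond that point, let $Z'$ rise to zero with slope $L$, and let $Z=0$ thereafter. Then $Z\ge0$ and $Z(0)=O(1/N)$.

Exactly one term will contain $Z(z)$, and $z_0=0$. Each iteration moves $z$ by at most $2N\varepsilon\gamma_{max}$. Thus $\partial_zf(x_k)=-2\varepsilon$ for $k\le N^3$, and

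$$T_\varepsilon>N^3. \tag{14}$$

### 5.1 Arbitrary step length rules

In the following construction, half of the terms descend slowly and carry one exceptional term up a high hill. That term then pushes them over a narrow wall in a single step. Each round multiplies the height of the walls by a factor of order $N/B^3$, where $B$ bounds the sample size, and with constant probability it causes no rejection.

**Theorem 3.** *Suppose that $L\gamma_{max}\le1-\eta$, $c_{min}\le\gamma_{min}/8$ and $m(b)\le\max\{b,\log N\}$. For large $N$ and $0<\varepsilon\le N^{-3}$, there is a problem in $\mathbb R^2$ satisfying Assumption 1 with $\Delta=L$ on which, for every step length rule, with probability at least $3/4$,*

$$T_\varepsilon\ge N^{c\log N}\varepsilon^{-2}\ \text{ for geometric growth},\qquad T_\varepsilon\ge e^{cN^{1/3}}\varepsilon^{-2}\ \text{ for unit growth}.$$

*Proof.* **Construction.** Let $\ell=L\gamma_{min}$. Take $B=N^{1/4}$ for geometric growth and $B=\ell N^{1/3}/64$ for unit growth. Put

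$$\kappa=\frac\ell{64B},\qquad Q=\Big(\frac{\ell^3N}{2^{16}B^3}\Big)^{1/2},\qquad n=\Big\lfloor\frac N{2B}\Big\rfloor.$$

Let $J_1$ count the levels with $b_j\le B$, let $J_0$ count those with $b_j<24\log N$, and set $H=\lfloor J_1/128\rfloor-J_0$. For geometric growth, $Q\asymp N^{1/8}$ and $H\asymp\log N$. For unit growth, $Q=2$ and $H\asymp N^{1/3}$.

For $0\le r\le H$, let $t_r=Q^r$, $w_r=\kappa t_r$ and $s_r=t_r-4w_r$. Let $d_r=Lw_r^2/t_{r+1}$ for $r<H$. Set $d_H=4\varepsilon$ and $s_{H+1}=t_H+Lw_H^2/(8\varepsilon)$.

Define $P=0$ to the left of $t_0-3w_0$. Let $P'$ interpolate linearly the following values for $0\le r\le H$, and vanish from $s_{H+1}+w_H$ on.

| $y$ | $t_r-3w_r$ | $t_r-2w_r$ | $t_r-w_r$ | $t_r$ | $s_{r+1}$ |
|---|---|---|---|---|---|
| $P'(y)$ | $0$ | $Lw_r$ | $0$ | $-d_r$ | $-d_r$ |

Since $d_r\le Lw_r$, the function $P'$ is $L$-Lipschitz. The $r$-th wall raises $P$ by $Lw_r^2$. The following descent lowers it by at most $d_rt_{r+1}=Lw_r^2$ if $r<H$, and by $Lw_H^2/2+4\varepsilon w_H\le Lw_H^2$ if $r=H$. Hence $P\ge0$.

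Let $\psi\ge0$ be supported on $[5/8,9/8]$, with $\psi'$ interpolating linearly the values $0,\frac18,0,-\frac18,0$ at $\frac58,\frac68,\frac78,1,\frac98$. Define

$$G(y)=L\sum_{r=1}^Ht_r^2\,\psi(y/t_r).$$

The summands have disjoint supports, so $G'$ is $L$-Lipschitz. Moreover, $G'\le-Lt_r/16$ on $[s_r,t_r]$ for $1\le r\le H$.

Take $\lceil N/2\rceil$ terms equal to $P(y)$, one *exceptional* term $G(y)+Z(z)$, and all remaining terms zero. Start from $y_0=t_0$. Assumption 1 holds with $\Delta=L$. By (13), none of the points $t_0,\dots,t_H,s_1,\dots,s_H$ is ever crossed from right to left.

**Attempts.** Divide the run into consecutive *attempts*. An attempt ends at its first rejection, or after its first cycle whose mini-batch contains the exceptional term. The first $J_1$ attempts use sample sizes $b\le B$.

Consider one of these attempts, and let $r\le H$ be the largest index with $y\ge t_r$ at its start. Call it *successful* if $r=H$, or it reaches $y\ge t_{r+1}$, or it ends in a rejection with $b<24\log N$. We show that its conditional probability of success is at least $1/64$. We may assume $r<H$.

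Draw in advance a sequence of mini-batches of size $b$, together with their test indices. Let the $\nu$-th be the first to contain the exceptional term. Let $\phi_l$ be the fraction of copies of $P$ in the $l$-th. Consider the event

$$E_1=\Big\{\nu>n,\ \sum_{l\le n}\phi_l\ge n/4\Big\}.$$

We have $\mathbb P(\nu>n)\ge1/2$. Given $\nu>n$, the average of $\phi_1,\dots,\phi_n$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. So $\mathbb P(E_1)\ge1/6$.

Suppose that $E_1$ holds and that there is no rejection up to and including the first step of cycle $\nu$. While $y\in[t_r,s_{r+1}]$, a step in cycle $l<\nu$ increases $y$ by at least $\gamma_{min}\phi_ld_r$. Since $n\ge N/(4B)$,

$$n\gamma_{min}d_r/4\ge Q^2t_r^2/t_{r+1}=t_{r+1}.$$

Thus cycle $\nu$ starts at some $y\ge s_{r+1}$. By monotonicity of the step map, its first step reaches at least

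$$s_{r+1}+\frac{\gamma_{min}Lt_{r+1}}{16B}=t_{r+1}.$$

For $b<24\log N$, the event $E_1$ therefore implies success.

Now let $b\ge24\log N$, so that $m(b)\le b$. Define two more events:

- $E_2$: no test index before cycle $\nu$ is exceptional, and the first test index of cycle $\nu$ selects a zero term;
- $E_3$: $\phi_l\ge1/4$ for all $l<\nu$.

Given $E_1$, the expected number of tests before cycle $\nu$ is at most $b(n+N/b)\le3N/2$. Jensen's inequality gives, for large $N$,

$$\mathbb P(E_2\mid E_1)\ge(1-1/N)^{3N/2}\,\frac{\lfloor N/2\rfloor-1}N\ge\frac1{10}.$$

Hoeffding's inequality for sampling without replacement [10] gives $\mathbb P(\phi_l<1/4)\le e^{-b/8}\le N^{-3}$. Hence $E_3$ fails with probability at most $N^{-3}\,\mathbb E\nu\le N^{-2}$.

On $E_3$, each step before cycle $\nu$ decreases $P$ by at least $\frac12\alpha_k\phi_l(P')^2\ge c_{min}(P')^2$. So the copies of $P$ satisfy (3), as do the zero terms. Thus $E_1\cap E_2\cap E_3$ implies success, and its probability is at least $1/60-N^{-2}\ge1/64$.

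**Conclusion.** The number of successes in the first $J_1$ attempts stochastically dominates a binomial variable with parameters $J_1$ and $1/64$. It is therefore at least $J_1/128$ with probability $1-o(1)$. At most $J_0$ successes come from rejections with $b<24\log N$, so $y$ reaches $t_H$.

These attempts take at most $J_1N\log N\le N^2$ iterations in expectation. Hence $t_H$ is reached within $N^3$ iterations with probability $1-o(1)$.

On $[t_H,s_{H+1}]$ we have $\partial_yf\le-2\varepsilon$. Since $G'=0$ beyond $9t_H/8$, monotonicity gives $y_k\le9t_H/8+4\varepsilon\gamma_{max}k$ for all $k$. Also $s_{H+1}-9t_H/8\ge Lw_H^2/(16\varepsilon)$. Together with (14), this yields

$$T_\varepsilon\ge\frac{L\kappa^2Q^{2H}}{64\gamma_{max}\varepsilon^2},$$

and both bounds follow. □

The condition $c_{min}\le\gamma_{min}/8$ follows from the one in Lemma 4 of [1] when $\eta\le1/8$. It is not satisfied by the values used in the experiments of [1].

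**Remark 3.** Here the loss comes from waiting for a rejection before enlarging the sample. Suppose instead that every step is accepted and every iteration moves to the next level. We use a standard estimate (compare [11]). Since $\alpha_kL\le1$,

$$f(x_{k+1})\le f(x_k)-\tfrac{\alpha_k}2\|\nabla f(x_k)\|^2+\tfrac{\alpha_k}2\|g_k-\nabla f(x_k)\|^2.$$

The last squared norm has conditional mean at most $2Lf(x_k)/b_k$. Hence $\mathbb Ef(x_J)\le\Delta\prod_{j<J}(1+1/b_j)\le N\Delta$, and

$$\mathbb ET_\varepsilon\le J+\frac{2N\Delta}{\gamma_{min}\varepsilon^2}.$$

Thus the same sample sizes, used without the test, give polynomial complexity whenever Assumption 1 holds with $L\gamma_{max}\le1-\eta$.

### 5.2 The projected BB rule

By the *projected BB rule* we mean the following. The first step of every cycle uses $1/\|g_k\|$, and the other steps use BB1, BB2 or $\mathrm{ABB}_{min}$, as defined in [1]. Each value is projected onto $[\gamma_{min},\gamma_{max}]$, and undefined values are replaced by any point of this interval.

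In particular, a negative quotient gives $\gamma_{min}$. The next theorem does not cover implementations that replace it by $\gamma_{max}$.

**Theorem 4.** *Suppose that the projected BB rule is used with unit growth, constant cycle length $m\ge2$ and $\gamma_{max}\ge10^4\gamma_{min}$. Fix a sufficiently small $L>0$. For large $N$ and $0<\varepsilon\le N^{-3}$, there is a problem in $\mathbb R^2$ satisfying Assumption 1 with $\Delta=O(N^2)$ on which $T_\varepsilon\ge e^{cN}\varepsilon^{-2}$ with probability at least $3/4$.*

*Proof.* **Construction.** Let $a=10^{-3}$. On $[0,1000]$, define $p$ and $q$ by linear interpolation of

$$p(0)=-6,\quad p(4)=-2,\quad p(6)=-2a,\quad p(1000)=-a,$$

$$q(0)=-a/2,\quad q(2)=1,\quad q(985)=1/2,\quad q(1000)=-12.$$

Both functions are 1-Lipschitz. Moreover, $\int p\ge-20$, $\int q\ge600$, and $\int_0^uq\ge-1$ for all $u$.

Let $\sigma_r=2^rN/(L\gamma_{min})$ and $t_r=1000\sigma_r$. For $r<H$, with $H$ chosen below, *stage* $r$ consists of the points $y=t_r+\sigma_ru$ with $0\le u<1000$.

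On stage $r$, one of the terms $F_1(y),F_2(y)$ has derivative $L\sigma_rp(u)$, and the other has derivative $L\sigma_rq(u)$. Call them the $p$-term and the $q$-term. They exchange roles at each new stage, which makes their derivatives continuous.

Set $F_1(t_0)=F_2(t_0)=100L\sigma_0^2$ and extend both linearly to the left. By induction, both terms are non-negative on all stages. At $t_r$, the term about to become the $p$-term is at least $100L\sigma_r^2$, and the other is at least $20L\sigma_r^2$.

After $t_H$, let the derivative of the latter term rise to zero with slope $L$. Let the derivative of the former rise with slope $L$ to $-2N\varepsilon$, stay there on an interval of length $L\sigma_H^2/(2N\varepsilon)$, and then rise to zero with slope $L$. Both terms remain non-negative.

Take $F_3=Z(z)$, all other terms zero, and $y_0=t_0$. By (13), no $t_r$ is crossed from right to left.

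**One cycle.** Consider a cycle of size $b$ starting in stage $r$ at coordinate $u$. Put $v=L\sigma_r/b\ge1/\gamma_{min}$. If $48m\gamma_{max}L\le a$, the cycle moves $y$ by at most $24m\gamma_{max}v\le a\sigma_r/2$.

Call the cycle *pure* if the only non-zero term in its mini-batch is $F_1$ or $F_2$, and all $m$ tests select zero terms. In a pure cycle only $y$ moves, so the three BB rules coincide with the reciprocal secant slope.

In a pure cycle of the $p$-term, the derivative stays at most $-aL\sigma_r/2$ and is strictly increasing along the path. Each BB quotient is at least $b/L\ge\gamma_{max}$. So $y$ increases by at least $(m-1)\gamma_{max}va/2$, and by at least $2(m-1)\gamma_{max}v$ if $u\le3$.

In a pure cycle of the $q$-term, the derivative is at most $L\sigma_r$. The first step lowers $y$ by at most $\max\{1,\gamma_{min}v\}=\gamma_{min}v$. The whole cycle therefore lowers it by at most $(\gamma_{min}+(m-1)\gamma_{max})v$.

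If $u\ge3$, this last bound improves to $m\gamma_{min}v$. Indeed, if $q(u)\le0$, there is no net decrease, by (13). Otherwise the cycle stays where $q$ is strictly decreasing, so all its BB quotients are negative.

Since $\gamma_{max}\ge10^4\gamma_{min}$ and $m\ge2$, the displacements in the two pure cycles add up to at least $\gamma_{min}v$, for every $u$.

**Drift.** The two pure cycles have the same probability, which is at least $\frac bN\big(1-\frac{2b+3m}N\big)$. All other outcomes that move $y$ have total probability at most $\frac{2b}N\cdot\frac{2b+3m}N$. So there is $c_1\in(0,1)$ such that, for $b\le c_1N$ and large $N$, the displacement $Y$ satisfies

$$\mathbb EY\ge\frac{\gamma_{min}L\sigma_r}{2N},\qquad\mathbb EY^2\le\frac{CL^2\sigma_r^2}N,$$

conditionally on the past, with $C$ independent of $L$.

We have $1000\sigma_r\le y\le2000\sigma_r$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. For small fixed $L$, the increment of $\log y$ therefore has conditional mean at least $c_2/N$, with $c_2>0$, and conditional variance $O(1/N)$.

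Take $n=\lfloor c_1N^2/(48m)\rfloor$ and $H=\lfloor c_2n/(2N)\rfloor\asymp N$. The expected number of rejections in $n$ cycles is at most $3mn/N\le c_1N/16$. Hence the sample size stays at most $c_1N$ with probability at least $7/8$.

Stop when $y\ge t_H$ or $b>c_1N$. Over $n$ cycles, the martingale part of the stopped process $\log y$ has variance $O(N)$. If the process has not stopped, its accumulated drift is at least $c_2n/N\ge2H$, while $\log(y/t_0)<H\log2$. By Chebyshev's inequality, this has probability $o(1)$. So $t_H$ is reached within $mn\le N^3$ iterations with probability at least $7/8-o(1)$.

**Conclusion.** From $t_H$ to the end of the interval of constant derivative, $\partial_yf\le-2\varepsilon$. By monotonicity, an iteration advances at most $2N\varepsilon\gamma_{max}$ into or along that interval. With (14), we conclude that

$$T_\varepsilon\ge\frac{L\sigma_H^2}{4N^2\gamma_{max}\varepsilon^2}\ge e^{cN}\varepsilon^{-2}.\qquad\square$$

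## 6 Conclusions

If the terms are only assumed smooth and bounded below, the complexity bounds for **LSNM-BB** cannot be made polynomial in the data. With a small Armijo constant, cycles of logarithmic length and $L=O(N)$, the logarithm of the worst-case complexity is the sum of the sample sizes, up to logarithmic factors, for both standard growth rules. With short steps, bounded cycles, geometric growth and $c_{min}\le\gamma_{min}/8$, it is of order $\log^2N$.

Two gaps remain. For unit growth with bounded $L$ and cycle length, Theorem 4 nearly attains the upper bound for the projected BB rule, but for other step rules the exponent is only located between $N^{1/3}$ and $N\log N$. We also do not know the worst case for convex terms when $\eta>\beta/16$.

The results are asymptotic and their constants are large. The examples use terms whose gradients become very large, so they do not predict the behaviour of the method on the datasets of [1].
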